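\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\restr}{\upharpoonright}
\newcommand{\Pre}{\mathrm{Pre}}
\newcommand{\KG}{Ku\v{c}era--G\'acs}

\title{Optimal redundancy in resource bounded \KG{} Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nandakumar, Akhil S and Tiwari proved that every infinite binary sequence $X$ is
computable in quasi-polynomial time from a polynomial-time random sequence $R$,
using $n+O(\sqrt n\log n)$ bits of $R$ for $n$ bits of $X$. We determine the
optimal oracle use. For nondecreasing polynomial-time computable $g$, use
$n+g(n)$ is achievable for every $X$ if and only if
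\[ \sum_n \frac{2^{-g(n)}}{\log(n+2)}<\infty. \]
If the series converges, time $n^{h(n)}$ suffices for any computable
nondecreasing unbounded $h$. If it diverges, even unrestricted Turing reductions
fail. Thus $n+\log n+2\log\log\log n$ bits are enough, which is impossible with
Martin-L\"of random oracles, while $n+\log n+\log\log\log n$ bits are not.

We then consider polynomial-time reductions. With use $n+O(\log n)$, the theorem
fails unconditionally. With unrestricted use, it fails if $\mathrm E$ requires
exponential-size nondeterministic circuits, and it holds if
$\mathrm{BPP}=\mathrm{EXP}$.
\end{abstract}

\section{Introduction}

A random sequence has no pattern that an algorithm can exploit, yet it can carry
an arbitrary message. Ku\v{c}era \cite{Kucera} and G\'acs \cite{Gacs} made this
precise: any sequence $X$ can be computed from a suitable Martin-L\"of random
$R$. The cost of the coding is its \emph{redundancy}, the number of oracle bits
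beyond $n$ that are needed for $n$ bits of $X$. G\'acs obtained redundancy
$O(\sqrt n\log n)$ by block coding, and Merkle and Mihailovi\'c \cite{MM} recast
his method in terms of martingales. Barmpalias and Lewis-Pye \cite{BL} achieved
every computable nondecreasing redundancy $g$ with $\sum_n2^{-g(n)}<\infty$. This
matches the lower bound of Barmpalias, Lewis-Pye and Teutsch \cite{BLT}. None of
these reductions comes with a time bound.

Nandakumar, Akhil S and Tiwari \cite[Theorem 2]{NAT} recently gave a resource
bounded version. Their oracle is polynomial-time random, and their reduction runs
in quasi-polynomial time, by which they mean any time-constructible
superpolynomial bound. They use block coding, and the redundancy is again
$O(\sqrt n\log n)$. They ask whether polynomial time is possible, and whether
complexity theory places a barrier in the way.

In this work we find the exact redundancy in their theorem. One might expect the
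answer to be the one for Martin-L\"of randomness. It is strictly smaller. The
coding of \cite{BL} pays $2^{-g(n)}$ for each bit of $X$. When the martingale to
be defeated can be evaluated, we show that it is enough to pay $O(2^{-g(n)})$ once
for a block of $\Theta(\log n)$ bits. We also show that this payment is
unavoidable.

\subsection{Our contributions}

For $g:\N\to\N$, write
\[ S(g)=\sum_{n\ge0}\frac{2^{-g(n)}}{\log(n+2)}. \]

\begin{itemize}
\item \textbf{Coding below the Martin-L\"of threshold.}
Let $g$ be nondecreasing and polynomial-time computable, with $S(g)<\infty$.
Every $X$ is computable with redundancy $g$ from a polynomial-time random. Both
encoding and decoding take time $n^{h(n)}$, for any computable nondecreasing
unbounded $h$ (Theorem \ref{thm:main}). If $S(g)$ is also a computable real,
decoding is possible within any superpolynomial time bound. For such $g$ the
oracle can be made computably random, if the time bound is dropped
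(Theorem \ref{thm:control}).

\item \textbf{A matching lower bound.}
If $g$ is nondecreasing and $S(g)=\infty$, some sequences are not computable with
redundancy $g$ from any polynomial-time random, in any amount of time
(Theorem \ref{thm:lower}).

\item \textbf{Polynomial-time reductions.}
Polynomial time and logarithmic redundancy cannot be achieved together
(Theorem \ref{thm:log}). If $\mathrm E$ requires exponential-size
nondeterministic circuits, polynomial time is impossible with any oracle use
(Theorem \ref{thm:hard}). This answers the question of \cite{NAT} negatively
under a standard assumption, and it shows that a positive answer would imply
$\mathrm P\ne\mathrm{NP}$. For unrestricted use, a negative answer would imply
$\mathrm{BPP}\ne\mathrm{EXP}$ (Theorem \ref{thm:bpp}).
\end{itemize}

\section{Preliminaries}

\subsection{Notation}

Let $\Sigma=\{0,1\}$, and let $\lambda$ be the empty string. We write $X\restr n$
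for the prefix of length $n$ of a string or sequence $X$. For a set $L$ of
strings, $L\Sigma^m=\{uy:u\in L,\ y\in\Sigma^m\}$. Logarithms have base $2$. For
$E\subseteq\Sigma^\infty$, $\Pr[E\mid w]$ is the uniform probability of $E$ among
the sequences extending $w$. A set is \emph{comeager} if it contains a countable
intersection of dense open sets. Comeager sets are nonempty and closed under
countable intersections.

An oracle machine $M$ \emph{computes $X$ from $R$} if $M^R(1^n)=X\restr n$ for all
$n$. It does so \emph{with redundancy $g$} if, for all $n$, it queries only bits
of $R\restr(n+g(n))$. It does so \emph{in time $t$} if it takes at most $t(n)$
steps for all large $n$. As in \cite{NAT}, lengths are given in unary. The same
convention applies to polynomial-time computable functions on $\N$ and subsets
of $\N$.

Every computable increasing sequence of integers is bounded termwise by an
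increasing sequence whose range is decidable in polynomial time. To obtain one,
add to each term the time needed to compute the sequence up to that term.

\subsection{Polynomial-time randomness}

A \emph{martingale} is a function $d:\Sigma^*\to[0,\infty)$ with $d(\lambda)\le1$
and $d(w0)+d(w1)=2d(w)$. It \emph{succeeds} on $R$ if it is unbounded on the
prefixes of $R$. The sequence $R$ is \emph{polynomial-time random} if no
rational-valued martingale computable exactly in polynomial time succeeds on it.
Removing the time bound defines \emph{computable randomness}.

We use the folklore savings trick (see \cite[Lemma 2]{NAT}). If $R$ is not
polynomial-time random, then some polynomial-time martingale tends to infinity
along $R$. Averaging with the constant $1$ makes this martingale positive. The
same holds for computable randomness.

\section{Martin-L\"of randoms and optimal redundancy}

The following characterization is the closest earlier result on redundancy. We
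state it for comparison, and our proofs do not depend on it.

\begin{theorem}[Barmpalias and Lewis-Pye \cite{BL}; Barmpalias, Lewis-Pye and
Teutsch \cite{BLT}]\label{thm:ml}
Let $g$ be computable and nondecreasing. Every sequence is computable with
redundancy $g$ from a Martin-L\"of random if and only if $\sum_n2^{-g(n)}<\infty$.
\end{theorem}

Levin gave another proof of the positive part, by rounding a semimeasure (see
\cite{BS}). Like these proofs, ours keeps many possible codes for each prefix
of $X$.

To compare the two conditions, let
$g(n)=\lfloor\log n\rfloor+2\lfloor\log\log\log n\rfloor$ for $n\ge16$, and
$g(n)=0$ otherwise. Then $2^{-g(n)}=\Theta(1/(n(\log\log n)^2))$. So
$\sum_n2^{-g(n)}$ diverges, whereas $S(g)$ is finite and computable by the
integral test. If the coefficient $2$ is replaced by $1$, then $S(g)$ diverges,
even after a constant is added to $g$.

\section{A quasi-polynomial-time \KG{} Theorem with optimal redundancy}

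\subsection{A universal martingale}

We use the usual mixture of martingales with delayed starts
\cite{ANT,NS,NAT}. List all Turing machines effectively, each one infinitely
often. Run the $e$-th machine ($e\ge1$) on $w$ for $(|w|+2)^e$ steps. Let
$\beta_e(w)$ be its output if this is a rational in $(0,2)$, and let
$\beta_e(w)=1$ otherwise. Put
\[ d_e(\lambda)=1,\qquad d_e(w0)=\beta_e(w)d_e(w),\qquad
   d_e(w1)=(2-\beta_e(w))d_e(w). \]
Each positive polynomial-time martingale is a constant multiple of some $d_e$.
Given lengths $k_1<k_2<\cdots$, define the positive rational martingale
\begin{equation}\label{eq:mix}
 d(w)=\sum_{e\ge1}2^{-e-2}\,\frac{d_e(w)}{d_e(w\restr\min(k_e,|w|))}.
\end{equation}
We say that $d_e$ is \emph{admitted} at length $k_e$.

\begin{lemma}[Folklore]\label{lem:mix}
We have $d(w)=1/4$ for $|w|\le k_1$. If exactly $r$ of the $k_e$ are below $|w|$,
then $d(w)$ is computable from $w,k_1,\dots,k_r$ in time $(|w|+2)^{O(r+1)}$. If
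$\liminf_nd(R\restr n)<\infty$, then $R$ is polynomial-time random.
\end{lemma}

\begin{proof}
The terms with $e>r$ sum to $2^{-r-2}$, which gives the first two statements. If
$R$ is not polynomial-time random, some $d_e$ tends to infinity along $R$, and
hence so does $d$.
\end{proof}

\subsection{Coding a block at constant cost}

In this subsection, fix a rational martingale $d$, a rational threshold
$c\in(0,1]$ and a block length $m\ge1$. Put
\[ D=2^m,\qquad v(u)=\max(0,c-d(u)),\qquad \psi(u)=v(u)^2\in[0,1]. \]
We call $\psi(u)$ the \emph{weight} of $u$. The weight $\psi(L)$ of a set is the
sum of the weights of its members. By convexity, the average of $v(uy)$ over
$y\in\Sigma^j$ is at least $v(u)$. Expanding the square, we get for every $j\ge0$
\begin{equation}\label{eq:gain}
 2^{-j}\sum_{y\in\Sigma^j}\psi(uy)\ \ge\
 \psi(u)+2^{-j}\sum_{y\in\Sigma^j}\bigl(v(uy)-v(u)\bigr)^2 .
\end{equation}

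\begin{definition}
Let $L$ be a set of strings of equal length. A \emph{labelling} of $L$ is a map
$f:L'\Sigma^m\to\Sigma^m$, where $L'\subseteq L$, such that for each $j\le m$ the
first $j$ bits of $f(uy)$ depend only on $u$ and $y\restr j$. The \emph{value} of
$f$ is $\min_{x\in\Sigma^m}\psi(f^{-1}(x))$.
\end{definition}

Think of $L$ as the codes for a prefix of $X$, and of $f^{-1}(x)$ as the codes
that remain when the next block is $x$. We want the value to be almost $\psi(L)$.

Labellings of disjoint subsets of $L$ can be combined, and we build ours from two
kinds. To \emph{send $P$ to $x$} is to give all of $P\Sigma^m$ the label $x$. By
\eqref{eq:gain}, this adds weight at least $D\psi(P)$ to $f^{-1}(x)$. The second
kind spreads a set over all labels.

\begin{lemma}\label{lem:spread}
Let $A\subseteq L$. Suppose that for each $u\in A$ the numbers $\psi(uy)$,
$y\in\Sigma^m$, lie in an interval of length $\eta$. Then $A$ has a labelling of
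value at least $\psi(A\Sigma^m)/D-m\eta/2$.
\end{lemma}

\begin{proof}
For $z\in A\Sigma^j$ with $j\le m$, let $\bar\psi(z)$ be the average weight of the
extensions of $z$ in $A\Sigma^m$. We partition $A\Sigma^j$ into sets $A_x$,
$x\in\Sigma^j$, beginning with $A_\lambda=A$.

Given $A_x$, go through its members $z$. Put one of $z0,z1$ in $A_{x0}$ and the
other in $A_{x1}$, giving the child with larger $\bar\psi$ to the set whose
$\bar\psi$-total is currently smaller. Since
$|\bar\psi(z0)-\bar\psi(z1)|\le\eta$, the two totals never differ by more than
$\eta$. At the end they sum to $2\bar\psi(A_x)$, so each is at least
$\bar\psi(A_x)-\eta/2$.

For $|x|=m$, give $A_x$ the label $x$. The bound follows because
$\bar\psi(A)=\psi(A\Sigma^m)/D$.
\end{proof}

With $\eta=1$ this loses $1/2$ per bit, which would lead to the condition of
Theorem \ref{thm:ml}. The next lemma is the main step. If $v$ varies a lot within
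the block, the last term of \eqref{eq:gain} pays for the loss. Otherwise few
strings see any appreciable change, and we can send all of them to one label.

\begin{lemma}\label{lem:block}
If $\psi(L)\ge D^7$, then $L$ has a labelling of value at least $\psi(L)-3$.
\end{lemma}

\begin{proof}
Let
\[ V=\frac1D\sum_{u\in L}\sum_{y\in\Sigma^m}\bigl(v(uy)-v(u)\bigr)^2. \]
If $V\ge m/2$, apply Lemma \ref{lem:spread} to $L$ with $\eta=1$. By
\eqref{eq:gain}, the value is at least $\psi(L)+V-m/2\ge\psi(L)$.

Now suppose $V<m/2$. Let $B$ be the set of $u\in L$ such that
$|v(uy)-v(u)|>1/D$ for some $y\in\Sigma^m$. Each member of $B$ contributes more
than $D^{-3}$ to $V$. Hence $s:=\psi(B)\le|B|\le D^4$. For $u\in L\setminus B$ we
have $|\psi(uy)-\psi(u)|\le2/D$ for all $y$. Since $2m\le D$,
Lemma \ref{lem:spread} with $\eta=4/D$ and \eqref{eq:gain} show that
\begin{equation}\label{eq:quiet}
 \text{every $A\subseteq L\setminus B$ has a labelling of value at least }
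 \psi(A)-1.
\end{equation}

\textbf{Case 1: $s\le1$.} Apply \eqref{eq:quiet} to $L\setminus B$.

\textbf{Case 2: $s>1$.} We have $\psi(L\setminus B)\ge D^7-D^4\ge D^2s$. So we can
form $D^2$ disjoint subsets of $L\setminus B$, each of weight in $[s-1,s)$: fill
each one until its weight first reaches $s-1$. Divide $[s-1,s)$ into $D$ intervals
of length $1/D$. One of these, say $[a,a+1/D)$, contains the weights of at least
$D$ of the subsets.

Take $D-1$ of those subsets, together with $B$. These are $D$ disjoint sets, each
of weight at least $a$. As $s\le a+1$, their total weight is at most
\[ (a+1)+(D-1)(a+1/D)\le Da+2. \]
Send them to the $D$ different labels, and apply \eqref{eq:quiet} to the rest of
$L$. Each label receives weight at least $Da+(\psi(L)-Da-2)-1=\psi(L)-3$.
\end{proof}

For the encoding to be efficient, the possible codes must come to agree on their
early bits. The following lemma arranges this.

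\begin{lemma}\label{lem:merge}
Let $D\ge4$ and $\psi(L)\ge D^2$, and let $L$ be partitioned into $L_0$ and $L_1$.
Then $L$ has a labelling $f$ of value at least $(1-2/D)\psi(L)$ such that each
$f^{-1}(x)$ lies within $L_0\Sigma^m$ or within $L_1\Sigma^m$.
\end{lemma}

\begin{proof}
Put $W=\psi(L)$ and $b=(1-2/D)W/D$. Cut each of $L_0,L_1$ greedily into sets of
weight in $[b,b+1)$ and a remainder of weight less than $b$. If this gave fewer
than $D$ sets, we would have
\[ W<(D-1)(b+1)+2b<(1-2/D)W+W/D+D\le W. \]
So there are $D$ such sets. Send them to the $D$ different labels.
\end{proof}

We break all ties lexicographically. The labellings above are then computable in
time polynomial in the size of the table of values of $d$ on $L\cup L\Sigma^m$.

\subsection{The coding theorem}

\begin{theorem}\label{thm:main}
Let $g:\N\to\N$ be nondecreasing and polynomial-time computable, with
$S(g)<\infty$. Let $h:\N\to\N$ be computable, nondecreasing and unbounded. There
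are oracle machines $M$ and $N$ such that, for every $X\in\Sigma^\infty$:
\begin{enumerate}
\item $N$ computes a polynomial-time random $R$ from $X$ in time $n^{h(n)}$;
\item $M$ computes $X$ from $R$ in time $n^{h(n)}$, with redundancy $g$.
\end{enumerate}
\end{theorem}

\begin{proof}
Replacing $g(n)$ by $\min(g(n),\lceil2\log(n+2)\rceil)$ preserves the hypotheses.
So we assume $2^{g(n)}\le2(n+2)^2$.

\subsubsection{Parameters}

Stage $i$ codes $m_i$ bits of $X$. For $i\ge1$, define
\[ m_i=\max\bigl(1,\lfloor\tfrac18\log i\rfloor\bigr),\quad D_i=2^{m_i},\quad
   n_i=\sum_{1\le j<i}m_j,\quad g_i=g(n_i),\quad \ell_i=n_i+g_i. \]
Then $n_i=\Theta(i\log i)$, and $i^{1/8}/2\le D_i\le i^{1/8}$ for $i\ge2^8$. Call
$i$ a \emph{merging stage} if $2^k\le i<2^k+k^2$ for some $k\ge16$. Put
\[ \varepsilon_i=\begin{cases}
   3\cdot2^{-g_i}+2/D_i&\text{if $i$ is a merging stage},\\
   3\cdot2^{-g_i}&\text{otherwise},\end{cases}
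   \qquad T(i)=\sum_{j\ge i/2}\varepsilon_j. \]
For $n_i\le n<n_{i+1}$ we have $\log(n+2)=O(m_i)$. As $g$ is nondecreasing,
\begin{equation}\label{eq:sum}
 2^{-g_{i+1}}\le\frac1{m_i}\sum_{n_i\le n<n_{i+1}}2^{-g(n)}
 \le O(1)\sum_{n_i\le n<n_{i+1}}\frac{2^{-g(n)}}{\log(n+2)}.
\end{equation}
The terms $2/D_i$ contribute at most $\sum_k4k^22^{-k/8}$. Hence
$\sum_i\varepsilon_i<\infty$ and $T(i)\to0$. The terms with $i/2\le j\le i$ show
that $T(i)\ge i2^{-g_i}$.

Fix a power of two $i_0\ge2^{16}$ with $T(i_0)\le1/8$. Set $\alpha_{i_0}=1/4$ and
$\alpha_{i+1}=\alpha_i-\varepsilon_i$. For $i\ge i_0$ we have
$\alpha_i\ge1/8\ge T(i)$, and therefore
\begin{equation}\label{eq:enough}
 \alpha_i2^{g_i}\ge i\ge D_i^8.
\end{equation}

Choose admission lengths $k_e$ that form a polynomial-time decidable set, with
$k_1\ge\ell_{i_0}$ and $h(\lfloor\sqrt{k_e}\rfloor)\ge e^2$. Let $d$ be given by
\eqref{eq:mix}. Let $\psi_i$ be the weight defined from $d$ with threshold
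$c_i=1-1/i$.

\subsubsection{Encoding}

For $i\ge i_0$ and $\sigma\in\Sigma^{n_i}$ we define a set
$L(\sigma)\subseteq\Sigma^{\ell_i}$ of possible codes. For $i=i_0$, it consists
of all extensions of $\sigma$ of length $\ell_{i_0}$. Stage $i$ obtains
$L(\sigma x)$ from $L(\sigma)$, for $x\in\Sigma^{m_i}$, as follows.

\begin{enumerate}
\item Compute a labelling $f_\sigma$ of $L(\sigma)$, with block length $m_i$ and
weight $\psi_i$. If $i$ is not a merging stage, use Lemma \ref{lem:block}. If
$2^k\le i<2^k+k^2$, list the distinct prefixes of length $\ell_{2^k}$ of members
of $L(\sigma)$ in order. Cut this list into two parts whose sizes differ by at
most one, partition $L(\sigma)$ accordingly, and use Lemma \ref{lem:merge}.
\item Extend the strings of $f_\sigma^{-1}(x)$ by $g_{i+1}-g_i$ bits in all ways.
Discard the resulting strings $u$ with $\psi_i(u)=0$.
\item Let $L(\sigma x)$ consist of the first $(i+1)^42^{g_{i+1}}$ remaining
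strings, or of all of them if there are fewer.
\end{enumerate}

\begin{claim}\label{cl:inv}
For $i\ge i_0$ and $\sigma\in\Sigma^{n_i}$, we have $d(u)<1$ for all
$u\in L(\sigma)$, and
\[ |L(\sigma)|\le i^42^{g_i},\qquad \psi_i(L(\sigma))\ge\alpha_i2^{g_i}. \]
\end{claim}

\begin{proof}
For $i=i_0$ there are $2^{g_i}$ strings, each with $d(u)=1/4$ and weight at least
$1/4$. Assume the claim for $i$. By \eqref{eq:enough}, the lemma used in step 1
applies. In both cases it gives
$\psi_i(f_\sigma^{-1}(x))\ge\alpha_{i+1}2^{g_i}$. By \eqref{eq:gain}, the strings
left after step 2 have $\psi_i$-weight at least $\alpha_{i+1}2^{g_{i+1}}$. Each of
them has $d(u)<c_i<1$, so
\[ \psi_{i+1}(u)\ge(c_{i+1}-c_i)^2\ge(i+1)^{-4}. \]
If step 3 keeps all of them, the weight bound follows from $\psi_{i+1}\ge\psi_i$.
Otherwise the strings kept have $\psi_{i+1}$-weight at least $2^{g_{i+1}}$. The
size bound holds by step 3.
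\end{proof}

Fix $X$ and write $L_i=L(X\restr n_i)$. These sets are nonempty, and each member
of $L_{i+1}$ extends a member of $L_i$.

\begin{claim}\label{cl:merge}
If $2^k\ge i_0$, all members of $L_{2^{k+1}}$ have the same prefix $\rho_k$ of
length $\ell_{2^k}$.
\end{claim}

\begin{proof}
For $i=2^k$ we have $n_i+2\le i^2$, so $|L_i|\le2^{8k+1}\le2^{k^2}$. Each of the
$k^2$ merging stages beginning with $i$ reduces the number of distinct prefixes of
length $\ell_{2^k}$ from $q$ to at most $\lceil q/2\rceil$. No later stage
increases it.
\end{proof}

Since $\rho_{k+1}\in L_{2^{k+1}}$, it extends $\rho_k$. Let $R$ be the limit of
the $\rho_k$. Then $R\restr\ell_i\in L_i$ for every $i\ge i_0$, so
$d(R\restr\ell_i)<1$. By Lemma \ref{lem:mix}, $R$ is polynomial-time random.

On input $1^n$, the machine $N$ finds the least $k$ with $2^k\ge i_0$ and
$n_{2^k}\ge n$. It computes $L_{2^{k+1}}$ and outputs $\rho_k\restr n$. Note that
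$\ell_{2^{k+1}}=O(n)$.

\subsubsection{Decoding}

The first $n_{i_0}$ bits of $X$ and $R$ agree, and $M$ copies as many of them as
it needs. On input $1^n$ it then runs the stages $i\ge i_0$ with $n_i<n$.

At stage $i$ it knows $\sigma=X\restr n_i$, so it can compute $L(\sigma)$ and
$f_\sigma$. By construction, $f_\sigma(R\restr(\ell_i+m_i))$ is the next block of
$X$. Let $j=\min(m_i,n-n_i)$. Since $f_\sigma$ is a labelling,
$R\restr(\ell_i+j)$ determines the first $j$ bits of this block. The machine reads
that prefix and outputs those bits.

\textbf{Redundancy.} The prefix read at stage $i$ has length
$n_i+j+g(n_i)\le n+g(n)$.

\textbf{Time complexity.} Both machines run $O(n)$ stages. By Claim \ref{cl:inv},
each stage handles polynomially many strings, of length $O(n)$. For large $n$
these lengths are at most $n^2$. If $k_r\le n^2$, then $r^2\le h(n)$. By
Lemma \ref{lem:mix}, each value of $d$ is computed in time
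$n^{O(1+\sqrt{h(n)})}$. The remaining work is polynomial in the total size of
these values and strings. So the running time is $n^{O(1+\sqrt{h(n)})}$, which is
at most $n^{h(n)}$ for large $n$.
\end{proof}

\subsection{Arbitrary time bounds and computable randomness}

The oracle can also tell the decoder when to admit a martingale. Recording such
information in a random sequence during its construction is a known device (see
Nies, Stephan and Terwijn \cite{NST}). The point here is that it fits within the
same redundancy.

\begin{theorem}\label{thm:control}
Let $g$ be as in Theorem \ref{thm:main}, and suppose that $S(g)$ is a computable
real. Let $X\in\Sigma^\infty$.
\begin{enumerate}
\item If $t(n)=\omega(n^k)$ for all $k$, then $X$ is computable from a
polynomial-time random in time $t$ with redundancy $g$. The function $t$ need not
be computable.
\item $X$ is computable from a computably random sequence with redundancy $g$.
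\end{enumerate}
\end{theorem}

\begin{proof}
We modify the preceding construction. By \eqref{eq:sum}, $T(i)$ now tends to zero
effectively. Choose stages $i_0<i_1<i_2<\cdots$ that form a polynomial-time
decidable set, with $T(i_j)\le4^{-j}/24$ for $j\ge1$. We code control bits
$b_1,b_2,\dots$ along with $X$.

At the start of stage $i_j$, split the current set greedily into two parts whose
weights differ by at most $1$. Keep part number $b_j$, and divide $\alpha_{i_j}$
by $3$. The current weight $W$ is at least $3$, so the part kept has weight at
least $(W-1)/2\ge W/3$.

By induction, $\alpha_i\ge4^{-j}/8$ from the $j$-th split until the next one.
Indeed, just after the split it is at least $4^{-j}/6$, and it then falls by at
most $T(i_j)$. Thus $\alpha_i\ge T(i)$ throughout. So \eqref{eq:enough} and both
claims remain valid.

The decoder learns $b_j$ by checking which part contains $R\restr\ell_{i_j}$.
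This needs no additional oracle bits. Everything up to and including the $j$-th
split uses $d$ only on lengths at most $\ell_{i_j}$. These values are unaffected
by admitting a martingale at length $\ell_{i_j}$ or later. We may therefore let
$b_j$ determine what is admitted at length $\ell_{i_j}$.

For part 1, let $b_j=1$ mean that the next $d_e$ is admitted. If $r$ martingales
are admitted at stages $i$ with $n_i<n$, decoding $n$ bits takes time at most
$(n+2)^{C(r+1)}$. Here $C$ does not depend on the control bits. Place the $e$-th
$1$ at an index $j$ so large that $t(n)\ge(n+2)^{C(e+1)}$ for all $n>n_{i_j}$.

For part 2, let $b_j=1$ exactly when the $j$-th partial computable function is a
total positive rational martingale. In \eqref{eq:mix}, take $k_j=\ell_{i_j}$. Let
$d_j$ be that function if $b_j=1$, and the constant $1$ otherwise. The decoder
evaluates only total functions, so it halts. Since $d(R\restr\ell_i)<1$ for all
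$i\ge i_0$, no positive computable martingale tends to infinity along $R$.
\end{proof}

\section{A matching lower bound on the redundancy}

\subsection{Tests and preimages}

Our negative results use the following variant of the resource bounded
Borel--Cantelli lemma of Lutz \cite{Lutz}. The event $E_p$ below is one on which
betting begins at position $p$.

\begin{lemma}\label{lem:bc}
For $p\in\N$, let $E_p\subseteq\Sigma^\infty$ depend on finitely many bits.
Suppose that:
\begin{enumerate}
\item $\Pr[E_p\mid\rho]\le\delta_p$ for all $\rho\in\Sigma^p$, where
$\sum_p\delta_p<\infty$;
\item given $w$, $p\le|w|$ and $k\ge1$, we can approximate $\Pr[E_p\mid w]$ within
$1/k$ in time polynomial in $|w|+k$.
\end{enumerate}
Then no polynomial-time random lies in infinitely many $E_p$.
\end{lemma}

\begin{proof}
Let $F(w)=\sum_{p\le|w|}\bigl(\Pr[E_p\mid w]-\Pr[E_p\mid w\restr p]\bigr)$. The
term with $p=|w|$ is zero, so $F(\lambda)=0$ and $F(w0)+F(w1)=2F(w)$. Also
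$F\ge-\sum_p\delta_p$. If $R\in E_p$, then $\Pr[E_p\mid R\restr n]=1$ for large
$n$. Hence $F$ tends to infinity along any $R$ in infinitely many $E_p$.

Compute a rational $\tilde F(w)$ within $(|w|+1)^{-2}$ of $F(w)$ in polynomial
time. Fix an integer $C\ge1+\sum_p\delta_p$, and for $b\in\Sigma$ put
\[ d'(\lambda)=C,\qquad
   d'(wb)=d'(w)+\tfrac12\bigl(\tilde F(wb)-\tilde F(w\bar b)\bigr),
   \qquad\text{where }\bar b=1-b. \]
Since $F(wb)-F(w)=\frac12(F(wb)-F(w\bar b))$, we have
$|d'(w)-C-F(w)|\le\sum_{j\ge2}j^{-2}<1$. So $d'/C$ is a polynomial-time martingale
that succeeds on every such $R$.
\end{proof}

In applications, the events that we do not specify are empty.

Given a machine $M$ and a nondecreasing $g$, define $\Pre(\sigma)$ as follows. It
consists of the strings $u$ of length $|\sigma|+g(|\sigma|)$ such that, for each
$k\le|\sigma|$, $M^u(1^k)$ outputs $\sigma\restr k$ and queries only
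$u\restr(k+g(k))$. The sets $\Pre(\sigma0)$ and $\Pre(\sigma1)$ are disjoint, and
their members extend members of $\Pre(\sigma)$. If $M$ computes $X$ from $R$ with
redundancy $g$, then every $\Pre(X\restr n)$ contains a prefix of $R$.

\subsection{The exact threshold}

Barmpalias, Lewis-Pye and Teutsch \cite{BLT} view the normalized number of
preimages as a betting strategy with a minimum wager, and use it in a category
argument. We follow this approach. Their theorem excludes only Martin-L\"of random
oracles. To exclude polynomial-time randoms, we force every preimage to contain
blocks of zeros at fixed positions.

\begin{theorem}\label{thm:lower}
Let $g:\N\to\N$ be nondecreasing, with $S(g)=\infty$. For a comeager set of $X$,
no oracle machine computes $X$ from a polynomial-time random with redundancy $g$.
\end{theorem}

\begin{proof}
Cut the oracle positions into consecutive blocks $I_j=[p_j,p_{j+1})$, $j\ge0$, of
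lengths $a_j=\lceil2\log(j+2)\rceil$. Let $E_{p_j}$ be the event that block $j$ is
all zero. Since $\sum_j2^{-a_j}<\infty$, Lemma \ref{lem:bc} shows that a
polynomial-time random has only finitely many zero blocks.

Let $N_j=\{n:n+g(n)\in I_j\}$, so that $|N_j|\le a_j$. If $N_j\ne\emptyset$, let
$\gamma_j$ be the least value of $g$ on $N_j$. Call $j$ \emph{regular} if there is
an $n$ with $n+g(n)=p_j$ and $g(n+a_j)=g(n)$. In that case $N_j=[n,n+a_j)$ and
$\gamma_j=g(n)$.

\begin{claim}\label{cl:regular}
The sum of $2^{-\gamma_j}$ over regular $j$ diverges.
\end{claim}

\begin{proof}
The terms of $S(g)$ with $g(n)>n$ have finite sum. If $n\in N_j$ and $g(n)\le n$,
then $j\le p_j\le2n$, so $a_j\le5\log(n+2)$. These $n$ together contribute at most
$5\cdot2^{-\gamma_j}$ to $S(g)$. Hence
$\sum_{N_j\ne\emptyset}2^{-\gamma_j}=\infty$.

Suppose $j'<j<j''$ and $\gamma_{j'}=\gamma_{j''}=\gamma$. Then $g$ equals $\gamma$
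on an interval $[n',n'']$ with $n'+\gamma<p_j$ and $n''+\gamma\ge p_{j+1}$, so $j$
is regular. Thus, for each $\gamma$, at most two irregular $j$ have
$\gamma_j=\gamma$. The irregular indices contribute at most $4$ in total.
\end{proof}

Fix a machine $M$ and $J\in\N$. Call a string \emph{clean} if it contains no
complete zero block of index at least $J$. Let $q(\sigma)$ be the number of clean
strings in $\Pre(\sigma)$, and let $Q(\sigma)=2^{-g(|\sigma|)}q(\sigma)$. Prefixes
of clean strings are clean, so $Q(\sigma0)+Q(\sigma1)\le2Q(\sigma)$. In
particular, any $\sigma$ can be extended to any greater length without
increasing $Q$.

\begin{claim}\label{cl:drop}
Let $j\ge J$ be regular, let $|\sigma|=\min N_j$, and suppose $q(\sigma)>0$. Then
$Q(\sigma x)\le Q(\sigma)-2^{-\gamma_j}$ for some $x\in\Sigma^{a_j}$.
\end{claim}

\begin{proof}
The function $g$ is constant on the lengths involved, and $q$ takes integer
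values. So it suffices to find $x$ with $|x|\le a_j$ and $q(\sigma x)<q(\sigma)$.
Suppose there is none. For $|x|<a_j$ we have
$q(\sigma x0)+q(\sigma x1)\le2q(\sigma x)$. By induction all these counts equal
$q(\sigma)$, and all these inequalities are equalities. Thus both one-bit
extensions of each clean member of $\Pre(\sigma x)$ are clean members of
$\Pre(\sigma x0)\cup\Pre(\sigma x1)$. Starting from a clean $u\in\Pre(\sigma)$, we
conclude that $u0^{a_j}$ is clean. This is false, since $|u|=p_j$.
\end{proof}

Starting from any string, apply Claim \ref{cl:drop} at successive regular indices,
and avoid increasing $Q$ between them. By Claim \ref{cl:regular}, we reach a
string $\sigma$ with $q(\sigma)=0$. So the set $U_{M,J}$ of sequences with such a
prefix is open and dense.

Let $X$ lie in every $U_{M,J}$, and suppose $M$ computes $X$ from $R$ with
redundancy $g$. For every $J$, the sequence $R$ has a zero block of index at least
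$J$. Hence $R$ is not polynomial-time random.
\end{proof}

Theorems \ref{thm:main} and \ref{thm:lower} give the characterization.

\begin{corollary}
Let $g$ be nondecreasing and polynomial-time computable. Let $h$ be computable,
nondecreasing and unbounded. The following are equivalent.
\begin{enumerate}
\item $S(g)<\infty$.
\item Every sequence is computable from a polynomial-time random with redundancy
$g$ in time $n^{h(n)}$.
\item Every sequence is computable from a polynomial-time random with
redundancy $g$.
\end{enumerate}
\end{corollary}

\section{\KG{} for polynomial-time reductions}

\subsection{Impossibility with logarithmic redundancy}

We first show, with no assumption, that the time bound in Theorem \ref{thm:main}
cannot be made polynomial.

\begin{theorem}\label{thm:log}
For a comeager set of $X$, no machine computes $X$ from a polynomial-time random
in polynomial time with redundancy $O(\log n)$.
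\end{theorem}

\begin{proof}
It suffices to treat one machine $M$, stopped after $(n+2)^c$ steps, and one
redundancy $g(n)=c\lceil\log(n+2)\rceil$. There are only countably many such pairs.

Let $n=2^k$ with $k\ge1$. Extend each $\sigma\in\Sigma^k$ to
$\sigma^*\in\Sigma^n$ by repeatedly appending the bit that gives the smaller set
$\Pre$, choosing $0$ in a tie. The quantity $2^{-g(j)}|\Pre(\sigma^*\restr j)|$ is
at most $2^k$ for $j=k$, and it does not increase with $j$. So these sets have
size polynomial in $n$. Each is found by testing the extensions of members of the
previous one by at most $c+1$ bits. Hence
\[ Z_n=\bigcup_{\sigma\in\Sigma^k}\Pre(\sigma^*) \]
can be listed in time polynomial in $n$. It consists of at most $n^22^{g(n)}$
strings of length $n+g(n)$.

Let $E_{n/2}$ be the set of sequences with a prefix in $Z_n$. For
$\rho\in\Sigma^{n/2}$ we have $\Pr[E_{n/2}\mid\rho]\le n^22^{-n/2}$. For
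$|w|\ge n/2$, the list gives $\Pr[E_{n/2}\mid w]$ exactly in polynomial time. So
Lemma \ref{lem:bc} applies.

The set of $X$ that extend $(X\restr k)^*$ for infinitely many $k$ is comeager.
Any oracle from which $M$ computes such an $X$ with redundancy $g$ lies in
infinitely many $E_{n/2}$.
\end{proof}

\subsection{Impossibility with any oracle use, under a hardness assumption}

We say that \emph{$\mathrm E$ requires exponential-size nondeterministic circuits}
if there are $\epsilon>0$ and a language in $\mathrm{DTIME}(2^{O(k)})$ that, for
all large $k$, has no nondeterministic circuit of size $2^{\epsilon k}$ on inputs
of length $k$. We use the following generator. See \cite{DS} for this formulation.

\begin{theorem}[Shaltiel and Umans \cite{SU05,SU06}, building on \cite{IW,KvM}]
\label{thm:prg}
Suppose $\mathrm E$ requires exponential-size nondeterministic circuits. There is
a polynomial-time algorithm that on input $1^s$, for large $s$, outputs a nonempty
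list of $s$-bit strings with the following property. For each nondeterministic
circuit $C$ of size at most $s$, the fraction of the list accepted by $C$ exceeds
the fraction of $\Sigma^s$ accepted by $C$ by at most $1/s$.
\end{theorem}

This applies to a deterministic circuit $C$ and to its negation. So, under the
same assumption, we can estimate the acceptance probability of $C$ within $1/k$ in
time polynomial in $|C|+k$.

\begin{theorem}\label{thm:hard}
Suppose $\mathrm E$ requires exponential-size nondeterministic circuits. For a
comeager set of $X$, no machine computes $X$ from a polynomial-time random in
polynomial time. This holds even if the machine may query exponentially distant
positions.
\end{theorem}

\begin{proof}
Fix a machine $M$ with a polynomial clock, and let $n$ range over large powers of
two. Let $Y_n(R)$ be the second half of $M^R(1^{2n})$, or $0^n$ if there is no
output of length $2n$. Let $q=q(n)$ be a polynomial bound on the number of queries.

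Given $w$, simulate this computation as follows. Answer queries below $|w|$ from
$w$. Answer each new query beyond $w$ with the next bit of a string
$r\in\Sigma^q$, and answer repeated queries consistently. This gives a circuit
$Y_{n,w}(r)$, constructible in time polynomial in $n+|w|$. For uniform $r$, its
output has the distribution of $Y_n$ conditioned on $w$.

Call $\tau\in\Sigma^n$ \emph{heavy} if $\Pr[Y_n=\tau\mid\rho]\ge2^{-n/8}$ for some
$\rho\in\Sigma^{n/2}$.

\begin{claim}
In time polynomial in $n$ we can list a set $G_n\subseteq\Sigma^n$ that contains a
string $\tau_n$ which is not heavy.
\end{claim}

\begin{proof}
We use pairwise independent sampling \cite{CG}. A random affine map
$H:\Sigma^{n/4}\to\Sigma^q$ over $\mathrm{GF}(2)$ has uniform, pairwise
independent values. By Chebyshev's inequality, its range misses a given set of
density at least $2^{-n/8}$ with probability at most $2^{-n/8}$. There are
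$2^{3n/2}$ pairs $(\rho,\tau)$, and $2^{3n/2}2^{-13n/8}<1$. So there are affine
maps $H_1,\dots,H_{13}$ such that each heavy string has the form
\[ Y_{n,\rho}(H_j(z)),\qquad
   \rho\in\Sigma^{n/2},\quad 1\le j\le13,\quad z\in\Sigma^{n/4}. \]

The strings of this form are recognized by a nondeterministic circuit of size at
most $n^b$, for a constant $b$ depending on $M$. They make up at most a fraction
$13\cdot2^{-n/4}$ of $\Sigma^n$. Let $G_n$ consist of the $n$-bit prefixes of the
strings given by Theorem \ref{thm:prg} for $s=n^b$. Since
$13\cdot2^{-n/4}+1/s<1$, the circuit rejects some member of $G_n$.
\end{proof}

A martingale may be unable to identify $\tau_n$, so it bets on all the unlikely
members of $G_n$. Put $\theta=1/(n|G_n|)$. For $\rho\in\Sigma^{n/2}$ and
$\tau\in G_n$, estimate $\Pr[Y_n=\tau\mid\rho]$ within $\theta$ in polynomial
time. Let $G_{n,\rho}$ be the set of $\tau$ whose estimate is at most $2\theta$.
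For large $n$ we have $2^{-n/8}\le\theta$, so $\tau_n\in G_{n,\rho}$ for every
$\rho$. Define
\[ E_{n/2}=\{R:Y_n(R)\in G_{n,R\restr(n/2)}\}. \]
Then $\Pr[E_{n/2}\mid\rho]\le3\theta|G_n|=3/n$, which is summable over powers of
two. For $|w|\ge n/2$, the number $\Pr[E_{n/2}\mid w]$ is the acceptance
probability of a circuit constructible in time polynomial in $|w|$. We can
therefore estimate it as Lemma \ref{lem:bc} requires.

For a comeager set of $X$, the second half of $X\restr2n$ equals $\tau_n$ for
infinitely many $n$. Any oracle from which $M$ computes such an $X$ lies in
infinitely many $E_{n/2}$, and so is not polynomial-time random. Intersecting over
all clocked machines completes the proof.
\end{proof}

\subsection{Barriers to an unconditional answer}

Nies and Stephan \cite{NS} showed that if $\mathrm{BPP}=\mathrm{EXP}$, then
polynomial-time randomness is not preserved by all permutations that are
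polynomial-time computable in both directions. We borrow their idea of letting
part of the sequence supply the coins for evaluating a universal martingale.

\begin{theorem}\label{thm:bpp}
If $\mathrm{BPP}=\mathrm{EXP}$, then every sequence is computable from a
polynomial-time random in polynomial time, with polynomial redundancy.
\end{theorem}

\begin{proof}
Take $d$ from \eqref{eq:mix} with $k_e=2^e$. For $n\ge1$, put
$\delta_n=(1-2^{-n})^{-1}$. Call $y$ \emph{$n$-safe after $w$} if
$d(wy)<\delta_nd(w)$. By Markov's inequality, at least a fraction $2^{-n}$ of the
strings of any given length are $n$-safe after $w$.

For $w\in\Sigma^n$ and $y\in\Sigma^{2n}$, count the strings in $\Sigma^{2n}$ that
precede $y$ and are $n$-safe after $w$. Let $F(wy)\in\Sigma^n$ be this count
modulo $2^n$, written in binary. For each $w$, every member of $\Sigma^n$ equals
$F(wy)$ for some $y$ that is $n$-safe after $w$.

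The function $F$ is computable in time $2^{O(n)}$. Apply
$\mathrm{BPP}=\mathrm{EXP}$ to its bits and amplify. We obtain an increasing
polynomial $q$ and a polynomial-time function $A$ such that, for each
$u\in\Sigma^{3n}$, we have $A(u,r)\ne F(u)$ for less than a fraction $2^{-n}$ of
the strings $r\in\Sigma^{q(n)}$.

Given $X$, start with $w_1=0$. Suppose $w_i$ has length $n$. Choose
$y\in\Sigma^{2n}$ that is $n$-safe after $w_i$ and has $F(w_iy)=X\restr n$. Then
choose $r\in\Sigma^{q(n)}$ that is $n$-safe after $w_iy$ and has
$A(w_iy,r)=F(w_iy)$. Such an $r$ exists because the safe strings outnumber the
erroneous ones. Put $w_{i+1}=w_iyr$, and let $R$ be the limit of the $w_i$.

Since $\prod_n\delta_n^2<\infty$, the values $d(w_i)$ are bounded. So $R$ is
polynomial-time random. The lengths satisfy $|w_{i+1}|=3|w_i|+q(|w_i|)$,
independently of $X$. To obtain $k$ bits of $X$, find the least $i$ with
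$|w_i|\ge k$, read $w_{i+1}$, and apply $A$. Both $|w_{i+1}|$ and the running time
are polynomial in $k$.
\end{proof}

\begin{corollary}
If every sequence is computable in polynomial time from a polynomial-time random,
then $\mathrm P\ne\mathrm{NP}$. If some sequence is not, then
$\mathrm{BPP}\ne\mathrm{EXP}$.
\end{corollary}

\begin{proof}
The second statement follows from Theorem \ref{thm:bpp}. For the first, we recall
the standard argument that $\mathrm P=\mathrm{NP}$ implies the assumption of
Theorem \ref{thm:hard}. By counting, for large $k$ some truth table of length
$2^k$ has no nondeterministic circuit of size $2^{k/2}$. The first such table can
be found in time $2^{O(k)}$ with an oracle in the polynomial hierarchy. If
$\mathrm P=\mathrm{NP}$, these tables define a language in $\mathrm E$.
\end{proof}

\section{Open Problems}

\begin{itemize}
\item We exclude polynomial time with redundancy $o(n)$ only under a hardness
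assumption. Can it be excluded unconditionally? Theorem \ref{thm:bpp} is no
obstacle, since its reduction has larger redundancy.
\item Does the conclusion of Theorem \ref{thm:hard} follow from the
derandomization of promise-$\mathrm{BPP}$ alone?
\item Does part 2 of Theorem \ref{thm:control} hold when $S(g)$ is finite but not
computable?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{ANT} K. Ambos-Spies, H.-C. Neis and S. A. Terwijn.
Genericity and measure for exponential time.
\emph{Theoretical Computer Science} 168, 1996.

\bibitem{BL} G. Barmpalias and A. Lewis-Pye.
Optimal redundancy in computations from random oracles.
\emph{Journal of Computer and System Sciences} 92, 2018. arXiv:1606.07910.

\bibitem{BLT} G. Barmpalias, A. Lewis-Pye and J. Teutsch.
Lower bounds on the redundancy in computations from random oracles via betting
strategies with restricted wagers.
\emph{Information and Computation} 251, 2016. arXiv:1602.07113.

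\bibitem{BS} G. Barmpalias and A. Shen.
The \KG{} theorem revisited by Levin. arXiv:2111.00516.

\bibitem{CG} B. Chor and O. Goldreich.
On the power of two-point based sampling. \emph{Journal of Complexity} 5, 1989.

\bibitem{DS} A. Dermer and R. Shaltiel.
Multiplicative pseudorandom generators for nondeterministic circuits.
\emph{CCC} 2026. ECCC TR26-017.

\bibitem{Gacs} P. G\'acs.
Every sequence is reducible to a random one.
\emph{Information and Control} 70, 1986.

\bibitem{IW} R. Impagliazzo and A. Wigderson.
P = BPP if E requires exponential circuits: derandomizing the XOR lemma.
\emph{STOC} 1997.

\bibitem{KvM} A. Klivans and D. van Melkebeek.
Graph nonisomorphism has subexponential size proofs unless the polynomial-time
hierarchy collapses. \emph{SIAM Journal on Computing} 31, 2002.

\bibitem{Kucera} A. Ku\v{c}era.
Measure, $\Pi^0_1$-classes and complete extensions of PA.
In \emph{Recursion Theory Week}, Lecture Notes in Mathematics 1141, 1985.

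\bibitem{Lutz} J. H. Lutz.
Almost everywhere high nonuniform complexity.
\emph{Journal of Computer and System Sciences} 44, 1992.

\bibitem{MM} W. Merkle and N. Mihailovi\'c.
On the construction of effectively random sets.
\emph{Journal of Symbolic Logic} 69, 2004.

\bibitem{NAT} S. Nandakumar, Akhil S and C. S. Tiwari.
Resource bounded \KG{} Theorems. arXiv:2605.21546, 2026.

\bibitem{NS} A. Nies and F. Stephan.
Closure of resource-bounded randomness notions under polynomial-time
permutations. \emph{STACS} 2018. arXiv:1709.08792.

\bibitem{NST} A. Nies, F. Stephan and S. A. Terwijn.
Randomness, relativization and Turing degrees.
\emph{Journal of Symbolic Logic} 70, 2005.

\bibitem{SU05} R. Shaltiel and C. Umans.
Simple extractors for all min-entropies and a new pseudorandom generator.
\emph{Journal of the ACM} 52, 2005.

\bibitem{SU06} R. Shaltiel and C. Umans.
Pseudorandomness for approximate counting and sampling.
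\emph{Computational Complexity} 15, 2006.

\end{thebibliography}
\end{document}
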